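# Sharp residual bounds for the Busemann hybrid projection-proximal point algorithm in negative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Busemann hybrid projection-proximal point algorithm of Díaz Millán, Ferreira, Louzeiro and Ugon. For arbitrary proximal parameters, its smallest proximal residual over $N$ iterations is known to be $O(1/\sqrt N)$. We show that sectional curvature at most $-1$ improves this to $O(\ln N/N)$, and no further. For a fixed initial distance $R$ and relative error level $\sigma<1$, the worst case over such manifolds, objectives and parameters is asymptotic to $\ln N/(\sqrt{1-\sigma^2}\,N)$. For $\sigma=0$ we determine it exactly for every $N$. We also find its dependence on the dimension: in hyperbolic $n$-space, for $\sigma=0$ and $R\ge1$, it has order $(R+\min\{n,\ln N\})/N$, and the longest trajectories have length of order $R+n$. The lower bounds hold for every $\sigma$. They use finite maxima of scaled Busemann functions and nonconstant proximal parameters.

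**Keywords:** Hadamard manifolds, Busemann subdifferential, horosphere projection, proximal point algorithm, lower bounds

## 1 Introduction

In this paper, we consider the problem
$$\min_{p\in\mathbb M}f(p),\tag{1}$$
where $\mathbb M$ is a finite-dimensional Hadamard manifold and $f:\mathbb M\to\mathbb R$ is a convex function with nonempty solution set $S^*$. We ask how much a proximal method for (1) can gain from negative curvature.

The proximal point algorithm [16] was brought to Hadamard manifolds by Ferreira and Oliveira [10]. In Hilbert space, Solodov and Svaiter [18] showed that a fixed relative error is admissible if each proximal step is followed by a projection onto a hyperplane. Díaz Millán, Ferreira, Louzeiro and Ugon [8] combined these ideas with the Busemann subgradients of [6, 11]. Their *Busemann hybrid projection-proximal point algorithm* (BHPPM) computes an approximate proximal point $q_k$ of the iterate $p_k$, and then projects $p_k$ onto a horosphere through $q_k$. If $d(p_0,S^*)\le R$ and the relative error level is $\sigma\in[0,1)$, they prove [8, Theorem 22] that
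$$\min_{0\le k<N}d(p_k,q_k)\le\frac{1+\sigma}{1-\sigma}\,\frac{R}{\sqrt N}\tag{2}$$
for every choice of proximal parameters $\mu_k>0$.

We determine how far (2) can be improved. On the class of all Hadamard manifolds, only its constant can be lowered. Under a negative upper bound on the curvature, the order changes. Each horosphere projection then contracts the distance to the solutions by a factor depending on the length of the step, and the residual decays almost like $1/N$. Our examples show that a logarithmic factor survives, and that dimension of order $\ln N$ is enough to produce it.

Section 2 collects the geometric background, and Section 3 analyzes a single projection. Section 4 proves the dimension-free bounds and constructs the matching examples. Section 5 treats the dependence on the dimension, and Section 6 lists what remains open.

### 1.1 Contributions and relation to the literature

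Our main results are the following.

- If the curvature is at most $-1$, the left-hand side of (2) is at most $(R+\ln 3N)/(\sqrt{1-\sigma^2}\,N)$. For fixed $R$ and $\sigma$, the leading constant is optimal on this class of manifolds. For $\sigma=0$, the worst case is exactly the positive root $\beta$ of
$$(1-e^{-\beta})(e^{N\beta}-1)=4\sinh^2(R/2).$$
See Theorem 7.
- In hyperbolic space $\mathbb H^n$, with $R\ge1$, the worst case is at least a constant multiple of $(R+\min\{n,\ln N\})/N$. This order is sharp if $\sigma=0$, and also for each fixed $\sigma$ if $n\ge\ln N$. See Theorem 14.
- We obtain the exact worst-case iteration count of the ball-proximal method with constant radius, for Busemann subdifferentiable functions on hyperbolic spaces of large dimension. See Corollary 9.

As in (2), the worst case ranges over all parameters $\mu_k$. We claim no sharpness for constant parameters, or for the norms of the subgradients.

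The closest work after [8] is [14], which proves $O(\varepsilon^{-2})$ stationarity bounds for a variant using classical subgradients. For the ball-proximal method with radius $t$, the paper [1] proves termination within $\lceil R^2/t^2\rceil$ iterations for general convex functions. Criscitiello and Kim [6] showed that negative curvature can help in horospherically convex optimization, and Han [13] extended this to higher-order methods. They gain by quickly localizing a minimizer to the curvature scale, whereas our gain is in $N$ and holds however small $R$ is. The lower bounds of [4, 5, 19] concern oracle complexity for geodesically convex functions. A tight Euclidean analysis of the proximal point algorithm in subgradient norm is given in [12].

Several of our tools have precedents. Adding one orthogonal direction per iteration is standard in lower bounds; see [5] for hyperbolic space. Realizing a prescribed path as a descent trajectory follows the idea of [9]. The length estimate in Section 5 uses the mean width method for self-contracted curves [7, 15]. We also recall exponential upper and lower bounds on the length of Euclidean self-contracted curves from unpublished work attributed to Angel, Bubeck, Merchán and Nazarov, for which we have no written reference. We therefore claim no novelty for the Euclidean Lemmas 10 and 12, and we prove both in full.

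## 2 Basic results about Hadamard manifolds and Busemann functions

In this section, we fix notation and recall standard facts from [2, 8]. For $v\in T_q\mathbb M$, put
$$B_{q,v}(p):=\lim_{t\to\infty}\big(d(p,\exp_q tv)-t\|v\|\big).$$
A *Busemann function* is a function $B=B_{q,v}+c$ with $v\ne0$ and $c\in\mathbb R$. It is convex and $C^1$, its gradient has norm one, and for all $x\in\mathbb M$ and $t\in\mathbb R$,
$$B-B(x)=B_{x,-\operatorname{grad}B(x)},\qquad B\big(\exp_x(t\operatorname{grad}B(x))\big)=B(x)+t.\tag{3}$$
If $B(p)>0$, the projection of $p$ onto the horosphere $\{B=0\}$ is $\exp_p(-B(p)\operatorname{grad}B(p))$.

A vector $v\in T_q\mathbb M$ is a *B-subgradient* of $f$ at $q$, written $v\in\partial^bf(q)$, if
$$f(p)\ge f(q)+\|v\|B_{q,-v}(p)\qquad\forall p\in\mathbb M.$$
Every B-subgradient is a classical subgradient [8, Proposition 12]. We call $f$ *B-subdifferentiable* if $\partial^bf(q)\neq\varnothing$ for every $q$.

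Throughout, $\sigma\in[0,1)$, and we write
$$u(t):=2\cosh t-2=4\sinh^2\frac t2,\qquad \tau:=\frac{\sigma}{\sqrt{1-\sigma^2}},\qquad \psi_\sigma(t):=\ln\big(\cosh t+\sqrt{1-\sigma^2}\,\sinh t\big).$$
The function $\psi_\sigma$ is a convex increasing bijection of $[0,\infty)$, with $\psi_\sigma'(0)=\sqrt{1-\sigma^2}$. Also $\psi_0(t)=t$.

Suppose that the sectional curvature is at most $-1$. If $\alpha$ is the angle at $x$ of a geodesic triangle $xyz$, the comparison theorem states that
$$\cosh d(y,z)\ge\cosh d(x,y)\cosh d(x,z)-\cos\alpha\,\sinh d(x,y)\sinh d(x,z).\tag{4}$$
Equality holds in the hyperbolic space $\mathbb H^n$ of curvature $-1$. We need the version with one vertex at infinity.

**Lemma 1.** *Let $\mathbb M$ have curvature at most $-1$, let $B$ be a Busemann function, and let $x\ne y$. If $\theta$ is the angle between $\operatorname{grad}B(x)$ and $\log_xy$, then*
$$e^{B(y)-B(x)}\ge\cosh d(x,y)+\cos\theta\,\sinh d(x,y),$$
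*with equality in $\mathbb H^n$.*

*Proof.* Apply (4) with $z=\exp_x(-t\operatorname{grad}B(x))$, so that $\alpha=\pi-\theta$. Multiply by $2e^{-t}$, let $t\to\infty$, and use (3). ∎

In the Poincaré ball model, with Euclidean norm $|\cdot|$, we have
$$u(d(x,y))=\frac{4|x-y|^2}{(1-|x|^2)(1-|y|^2)}.\tag{5}$$
For a unit vector $\xi$, the function $B^\xi(y):=\ln\big(|y-\xi|^2/(1-|y|^2)\big)$ is a Busemann function. It has the same sign as $|y|^2-\langle y,\xi\rangle$.

## 3 Projection onto horospheres in negative curvature

In this section, we strengthen the descent estimate [8, Lemma 20] and describe a configuration in which the new estimate is an equality. The improved rate comes from the factor $e^b$ below.

**Lemma 2.** *Let $\mathbb M$ have curvature at most $-1$. Let $B$ be a Busemann function with $b:=B(p)>0$, and let $p^+$ be the projection of $p$ onto $\{B=0\}$. If $B(z)\le0$, then*
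$$u(d(p,z))\ge e^b\,u(d(p^+,z))+u(b).$$

*Proof.* Put $r:=d(p^+,z)$; the case $r=0$ is trivial. Let $\theta$ be the angle at $p^+$ between $p$ and $z$. Since $\operatorname{grad}B(p^+)$ points toward $p$, Lemma 1 gives $-\cos\theta\sinh r\ge\cosh r-1$. Hence (4) yields
$$\cosh d(p,z)\ge\cosh b\cosh r+\sinh b\,(\cosh r-1)=e^b(\cosh r-1)+\cosh b.$$
Subtract $1$ and multiply by $2$. ∎

The next lemma realizes equality with $z=0$ and with the largest admissible error. Its last property will allow us to concatenate such steps.

**Lemma 3.** *Let $b>0$ and $x>\tau(1-e^{-b})$. In the Poincaré disc there are points $p,p^+,q$ and a unit vector $\xi$ such that:*

1. *$B^\xi(p)=b$, $B^\xi(q)=0$, and $p^+$ is the projection of $p$ onto $\{B^\xi=0\}$;*
2. *$u(d(p^+,0))=x^2$ and $u(d(p,0))=e^bx^2+u(b)$;*
3. *$\psi_\sigma(d(p,q))=b$, and the angle between $\operatorname{grad}B^\xi(q)$ and $\log_qp$ is $\arcsin\sigma$;*
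4. *$|y|^2<\langle y,p\rangle$ for $y=p^+$ and for $y=q$.*

*Proof.* Put $a:=e^{-b}$, $\delta:=\psi_\sigma^{-1}(b)$ and $\eta:=a\sigma\sinh\delta$. Since
$$\sqrt{1-\sigma^2}\,\sinh\delta=e^b-\cosh\delta\le e^b-1,$$
we have $\eta\le\tau(1-a)<x$.

Identify the disc with the half-plane $\operatorname{Re}w>0$ through $y=(w-1)/(w+1)$, and take $\xi=1$. In the coordinate $w$, the origin is $1$, and
$$B^\xi=-\ln\operatorname{Re}w,\qquad u(d(w,w'))=\frac{|w-w'|^2}{\operatorname{Re}w\,\operatorname{Re}w'}.$$
Let $p,p^+,q$ correspond to $a+ix$, $1+ix$ and $1+i(x-\eta)$. Items 1 and 2 follow at once, since $(1-a)^2/a=u(b)$.

Next,
$$\sigma^2\sinh^2\delta=\sinh^2\delta-(e^b-\cosh\delta)^2=e^b\big(u(\delta)-u(b)\big).$$
Thus $u(d(p,q))=\eta^2/a+u(b)=u(\delta)$, that is, $d(p,q)=\delta$. The equality case of Lemma 1 then gives the angle in item 3.

Finally, let $y$ correspond to $1+ix'$ with $0<x'\le x$. As points of the disc,
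$$p=\frac{a^2-1+x^2+2ix}{(a+1)^2+x^2},\qquad \frac1y=1-\frac{2i}{x'}.$$
Since $a<1$, it follows that
$$\frac{\langle y,p\rangle}{|y|^2}=\operatorname{Re}\frac py=\frac{a^2-1+x^2+4x/x'}{(a+1)^2+x^2}>1.$$
This proves item 4. ∎

## 4 The Busemann hybrid projection-proximal point algorithm

In this section, we determine the worst-case residual when the dimension is unrestricted. We first recall the method of [8].

> **Algorithm (BHPPM).**
>
> **Step 0.** Fix $p_0\in\mathbb M$ and $\sigma\in[0,1)$, and put $k=0$.
>
> **Step 1.** Select $\mu_k>0$, $q_k\in\mathbb M$ and $v_k\in\partial^bf(q_k)$ with
> $$\|v_k-\mu_k\log_{q_k}p_k\|\le\sigma\max\{\mu_kd(p_k,q_k),\|v_k\|\}.\tag{6}$$
> Stop if $v_k=0$ or $q_k=p_k$.
>
> **Step 2.** Let $p_{k+1}$ be the projection of $p_k$ onto $\{B_k=0\}$, where $B_k:=B_{q_k,-v_k}$. Increase $k$ and return to Step 1.

A *run* is a finite sequence of completed iterations. It is *exact* if (6) holds with $\sigma=0$, in which case $p_{k+1}=q_k$. An exact run is admissible for every $\sigma$. We call $b_k:=d(p_k,p_{k+1})$ the *steps* of the run, and define
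$$E_\sigma(\mathbb M,N,R):=\sup\ \min_{0\le k<N}d(p_k,q_k).$$
The supremum is over all convex $f$, all $p_0$ with $d(p_0,S^*)\le R$, and all runs with at least $N$ iterations and arbitrary parameters $\mu_k$.

For $b,s>0$, put
$$U(b,s):=(1-e^{-b})(e^{sb}-1).$$
This function increases from $0$ to $\infty$ in each variable, and
$$U(b,s+1)=e^bU(b,s)+u(b),\qquad U(b,N)=u(b)\sum_{k<N}e^{kb}.\tag{7}$$
Let $\beta_R(s)$ be the positive solution of $U(\beta,s)=u(R)$.

### 4.1 Complexity analysis

We begin with a constraint satisfied by the steps of every run.

**Proposition 4.** *Let $\mathbb M$ have curvature at most $-1$. Consider a run with $N$ iterations, let $p^*\in S^*$ satisfy $d(p_0,p^*)\le R$, and put $u_k:=u(d(p_k,p^*))$. Then*
$$b_k\ge\psi_\sigma(d(p_k,q_k)),\qquad u_k\ge e^{b_k}u_{k+1}+u(b_k).\tag{8}$$
*As a consequence,*
$$\sum_{k<N}u(b_k)\,e^{b_0+\dots+b_{k-1}}\le u(R).\tag{9}$$

*Proof.* Let $\theta$ be the angle between the nonzero vectors $v_k$ and $\mu_k\log_{q_k}p_k$, and let $\ell$ be the larger of their norms. By (6), their distance is at most $\sigma\ell<\ell$, so $\theta$ is acute. Their distance is also at least $\ell\sin\theta$, so $\sin\theta\le\sigma$.

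Lemma 1 now gives $B_k(p_k)\ge\psi_\sigma(d(p_k,q_k))>0$, and hence $b_k=B_k(p_k)$. The B-subgradient inequality gives $B_k(p^*)\le0$, so Lemma 2 proves the second inequality in (8). Iterating it gives (9). ∎

### 4.2 Worst-case examples

We now show that (9) is, apart from the case of equality, the only constraint on the steps. The following lemma reduces the construction of an objective to the construction of points and horospheres.

**Lemma 5.** *On a Hadamard manifold, take points $p_0,\dots,p_N$ and $q_0,\dots,q_{N-1}$, and Busemann functions $B_0,\dots,B_{N-1}$. Assume that, for every $k<N$:*

1. *$B_k(q_k)=0<B_k(p_k)$, and $p_{k+1}$ is the projection of $p_k$ onto $\{B_k=0\}$;*
2. *the angle $\theta_k$ between $\operatorname{grad}B_k(q_k)$ and $\log_{q_k}p_k$ is at most $\arcsin\sigma$;*
3. *$B_k(q_j)<0$ for all $j>k$.*

*Then these points form a run for a B-subdifferentiable function*
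$$f=\max\{0,\ \alpha_0+c_0B_0,\ \dots,\ \alpha_{N-1}+c_{N-1}B_{N-1}\},\qquad c_k>0,$$
*which is minimized at $q_{N-1}$.*

*Proof.* Start from $f_N:=0$ and proceed backward. Given $f_{k+1}\ge0$, put $\alpha_k:=f_{k+1}(q_k)$. By item 3, we can choose $c_k>0$ with $\alpha_k+c_kB_k(q_j)\le0$ for all $j>k$. The function $f_k:=\max\{f_{k+1},\alpha_k+c_kB_k\}$ then agrees with $f_{k+1}$ at every $q_j$ with $j\ge k$.

Hence $f:=f_0$ satisfies $f(q_k)=\alpha_k$ for all $k$. In particular, $f(q_{N-1})=0=\min f$. By (3), the gradient of any active term of the maximum is a B-subgradient. Thus $f$ is B-subdifferentiable, and $v_k:=c_k\operatorname{grad}B_k(q_k)$ belongs to $\partial^bf(q_k)$, with $B_{q_k,-v_k}=B_k$.

Finally, take $\mu_k:=c_k/(d(p_k,q_k)\cos\theta_k)$. The left-hand side of (6) equals $\mu_kd(p_k,q_k)\sin\theta_k$, so (6) holds. ∎

We apply the lemma to copies of the configuration in Lemma 3, each placed in a new plane.

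**Proposition 6.** *Let $n\ge N+1$. Let $b_0,\dots,b_{N-1}$ and $x_0,\dots,x_N$ be positive numbers with*
$$x_0^2=u(R),\qquad x_k^2=e^{b_k}x_{k+1}^2+u(b_k),\qquad x_{k+1}>\tau(1-e^{-b_k}).$$
*Then there is a run in $\mathbb H^n$, for a B-subdifferentiable function with $d(p_0,S^*)<R$, which has steps $b_k$ and satisfies $\psi_\sigma(d(p_k,q_k))=b_k$ for all $k<N$.*

*In particular, any positive numbers satisfying (9) strictly are the steps of such an exact run.*

*Proof.* Work in the Poincaré ball, and fix orthonormal vectors $e_0,\dots,e_N$. Put $p_0:=\tanh(R/2)e_0$.

Suppose that $p_k\in\operatorname{span}(e_0,\dots,e_k)$ and $u(d(p_k,0))=x_k^2$. Take the configuration of Lemma 3 with $b=b_k$ and $x=x_{k+1}$. By item 2 of that lemma, $|p|=|p_k|$. We can therefore carry the configuration into $\operatorname{span}(p_k,e_{k+1})$ by a linear isometry sending $p$ to $p_k$. Denote the images of $p^+,q,\xi$ by $p_{k+1},q_k,\xi_k$, and put $B_k:=B^{\xi_k}$. This continues the induction and gives items 1 and 2 of Lemma 5.

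To verify item 3, define
$$D_k:=\{y\in\operatorname{span}(p_k,e_{k+1},\dots,e_N):\ |y|^2<\langle y,p_k\rangle\}.$$
By item 4 of Lemma 3, $q_k\in D_k$. Let $y\in D_{k+1}$, and write $y=tp_{k+1}+y'$ with $y'\in\operatorname{span}(e_{k+2},\dots,e_N)$. Then $|y|^2<t|p_{k+1}|^2$, so $t>0$. Lemma 3 also gives
$$|p_{k+1}|^2=\langle p_{k+1},\xi_k\rangle,\qquad |p_{k+1}|^2<\langle p_{k+1},p_k\rangle.$$
Since $y'$ is orthogonal to $\xi_k$ and $p_k$, we obtain $|y|^2<\langle y,\xi_k\rangle$ and $|y|^2<\langle y,p_k\rangle$. Therefore
$$D_{k+1}\subset D_k\cap\{B_k<0\}.$$
It follows that $B_k(q_j)<0$ for $j>k$, and Lemma 5 applies.

The minimizer $q_{N-1}$ belongs to $D_0$, which lies in the open Euclidean ball with diameter $[0,p_0]$. This is also the hyperbolic ball with that diameter, so $d(p_0,q_{N-1})<R$.

For the last statement, take $\sigma=0$. Strict inequality in (9) means that the recursion started at $x_0^2=u(R)$ ends with $x_N^2>0$, and then every $x_k^2$ is positive. ∎

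We can now prove our first main result.

**Theorem 7.** *Let $N\ge1$, $R>0$ and $\sigma\in[0,1)$. If $\mathbb M$ has curvature at most $-1$, then*
$$E_\sigma(\mathbb M,N,R)\le\psi_\sigma^{-1}\big(\beta_R(N)\big)\le\frac{R+\ln 3N}{\sqrt{1-\sigma^2}\,N}.\tag{10}$$
*If $n\ge N+1$, then*
$$E_\sigma(\mathbb H^n,N,R)\ge\psi_\sigma^{-1}\big(\beta_R(N+\tau^2)\big).\tag{11}$$
*In particular, $E_0(\mathbb H^n,N,R)=\beta_R(N)$ for $n\ge N+1$. For fixed $R$ and $\sigma$, the supremum of $E_\sigma(\mathbb M,N,R)$ over Hadamard manifolds of curvature at most $-1$ is*
$$(1+o(1))\,\frac{\ln N}{\sqrt{1-\sigma^2}\,N}\qquad(N\to\infty).$$

*Proof.* Let $b$ be the smallest of the first $N$ steps of a run. By (7) and (9), $U(b,N)\le u(R)$, so $b\le\beta_R(N)$. Together with (8), this proves the first inequality in (10).

Next let $s\ge1$ and $\beta:=\beta_R(s)$. If $\beta\ge1/s$, then $1-e^{-\beta}\ge1/(2s)$, and so $e^{s\beta}\le1+2s\,u(R)\le3se^R$. Hence
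$$s\beta_R(s)\le R+\ln3s,\tag{12}$$
which is also true if $\beta<1/s$. Since $\psi_\sigma(t)\ge\sqrt{1-\sigma^2}\,t$, the second inequality in (10) follows.

For (11), take any $0<b<\beta_R(N+\tau^2)$. There is $T>N+\tau^2$ with $U(b,T)=u(R)$. Put $b_k:=b$ and $x_k^2:=U(b,T-k)$. The recursion in Proposition 6 holds by (7), and for $k<N$,
$$x_{k+1}^2\ge U(b,T-N)\ge(T-N)\,b\,(1-e^{-b})>\tau^2(1-e^{-b})^2.$$
Thus $E_\sigma(\mathbb H^n,N,R)\ge\psi_\sigma^{-1}(b)$. Letting $b$ increase to $\beta_R(N+\tau^2)$ proves (11).

Finally, $u(R)=U(\beta,s)\le\beta e^{s\beta}$, so (12) gives
$$s\beta_R(s)\ge\ln s+\ln u(R)-\ln(R+\ln3s).$$
Hence $\beta_R(s)\sim(\ln s)/s$. The last statement follows from $\psi_\sigma'(0)=\sqrt{1-\sigma^2}$. ∎

*Remark 1.* Condition (6) implies $\|v_k\|\le\mu_kd(p_k,q_k)/(1-\sigma)$. If the parameters are bounded above, (10) therefore also bounds $\min_{k<N}\|v_k\|$ by $O(\ln N/N)$.

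Letting the curvature of the examples tend to zero shows how much (2) can be improved without a curvature assumption.

**Corollary 8.** *With the supremum taken over all Hadamard manifolds,*
$$\frac R{\sqrt{(1-\sigma^2)N+\sigma^2}}\le\sup_{\mathbb M}E_\sigma(\mathbb M,N,R)\le\frac R{\sqrt{(1-\sigma^2)N}}.$$

*Proof.* On every Hadamard manifold, $\|v\|B_{q,-v}(p)\ge\langle v,\log_qp\rangle$ by [8, Lemma 9]. The angle bound in the proof of Proposition 4 thus gives $b_k\ge\sqrt{1-\sigma^2}\,d(p_k,q_k)$. Moreover, $d^2(p_{k+1},p^*)\le d^2(p_k,p^*)-b_k^2$ by [8, Lemma 20]. Summing proves the upper bound.

For the lower bound, use the examples for (11) with radius $\varepsilon R$, and divide all distances by $\varepsilon$. The hypotheses of Lemma 5 are invariant under this scaling. As $\varepsilon\to0$, we have $\beta_{\varepsilon R}(s)\sim\varepsilon R/\sqrt s$. The resulting lower bound therefore tends to $R/\sqrt{(1-\sigma^2)(N+\tau^2)}$. ∎

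Negative curvature alone does not give the rate (10). The next example shows that it fails with classical subgradients.

*Example 1.* Choose $b$ with $\cosh^Nb=\cosh R$, so that $b\ge\sqrt{2\ln(\cosh R)/N}$. Fix $p_N\in\mathbb H^N$ and proceed backward. Let $F_k$ be the totally geodesic subspace spanned by $p_{k+1},\dots,p_N$, and move a distance $b$ from $p_{k+1}$, orthogonally to $F_k$, to obtain $p_k$. By (4), $d(p_0,p_N)=R$.

The convex function $f=\sum_{j<N}\varepsilon^jd(\cdot,F_j)$ is minimized at $p_N$. Apply the classical proximal point algorithm from $p_0$ with $\mu_k=\varepsilon^{k+1/2}$, and let $\varepsilon\to0$. After division of the $k$-th subproblem by $\mu_k$, the weight of $d(\cdot,F_j)$ tends to $\infty$ for $j\le k$ and to $0$ for $j>k$.

Suppose that the $k$-th iterate tends to $p_k$. Comparison with the value at $p_{k+1}$ shows that the next iterate stays bounded, and that its cluster points lie in $F_k$, within distance $b$ of $p_k$. It therefore tends to $p_{k+1}$. By induction, all $N$ residuals tend to $b$.

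### 4.3 The ball-proximal method

The exact runs with equal steps are also generated by a method with no sequence of parameters to choose. The ball-proximal method with radius $t$ takes $p_{k+1}$ to be a minimizer of $f$ on the closed ball of radius $t$ about $p_k$. If this ball misses $S^*$, then $p_{k+1}$ is unique, $d(p_k,p_{k+1})=t$, and a positive multiple of $\log_{p_{k+1}}p_k$ belongs to $\partial f(p_{k+1})$ [1, Theorems 9 and 10].

**Corollary 9.** *Let $f$ be B-subdifferentiable on $\mathbb H^n$, with $d(p_0,S^*)\le R$. The ball-proximal method with radius $t$ reaches $S^*$ within*
$$K:=\left\lceil\frac1t\ln\left(1+\frac{4\sinh^2(R/2)}{1-e^{-t}}\right)\right\rceil$$
*iterations. If $n\ge K+1$, some such function requires exactly $K$ iterations.*

*Proof.* Write $K=\lceil T\rceil$, where $U(t,T)=u(R)$, and let $p^*$ be the solution nearest to $p_0$. For $x\ne p^*$ and $0\ne v\in T_x\mathbb H^n$, Lemma 1 shows that $B_{x,-v}(p^*)\le0$ if and only if
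$$\langle v,\log_xp^*\rangle+\|v\|\,d(x,p^*)\tanh\frac{d(x,p^*)}2\le0.\tag{13}$$
At a point of differentiability the gradient is a B-subgradient, so it satisfies (13). Inequality (13) is preserved by limits and by convex combinations in $v$. Since $f$ is locally Lipschitz, every subgradient is a convex combination of limits of gradients; this is [3, Theorem 2.5.1] in normal coordinates. Hence (13) holds for all $v\in\partial f(x)$.

Lemma 2 therefore applies to every iteration that ends outside $S^*$. If $p_j\notin S^*$, it gives $U(t,j)<u(R)$, that is, $j<T$. This proves the upper bound.

Conversely, $K-1<T$. Thus $K-1$ steps equal to $t$, followed by one sufficiently short step, satisfy (9) strictly. Take the exact run given by Proposition 6. The values $f(p_k)$ decrease strictly, so $p_0,\dots,p_{K-1}\notin S^*$. For $k\le K-2$, the point $p_{k+1}$ minimizes $f+\frac{\mu_k}2d^2(\cdot,p_k)$, and hence minimizes $f$ on the ball of radius $t$ about $p_k$. These points are therefore the ball-proximal iterates. ∎

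For fixed $R$ and $t\to0$, this count is asymptotic to $t^{-1}\ln(1/t)$, compared with the general bound $\lceil R^2/t^2\rceil$ of [1].

## 5 The role of the dimension

In this section, we show that the logarithm in Theorem 7 already appears in dimension of order $\ln N$, and that exact runs need this many dimensions to produce it.

### 5.1 Long runs in low dimension

For a sequence $p_0,\dots,p_N$ with consecutive points distinct, let $B_k$ be the Busemann function that vanishes at $p_{k+1}$ and whose gradient there points toward $p_k$. We call the sequence a *chain* if $B_k(p_j)<0$ whenever $j>k+1$. By Lemma 5 with $q_k=p_{k+1}$, every chain is an exact run ending at a minimizer.

A chain remains a chain when we insert a point $x$ inside a segment $[p_j,p_{j+1}]$. Indeed, $B_k(x)<0$ for $k<j$ by convexity, and the two new steps have the functions $B_j-d(x,p_{j+1})$ and $B_j$.

We construct chains in polar coordinates. The first lemma supplies the directions.

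**Lemma 10.** *Let $m\ge1$ be an integer and $J:=5\cdot64^m$. There are unit vectors $\omega_0,\dots,\omega_J\in\mathbb R^{2m+2}$, with a common angle $\varphi$ between consecutive vectors, such that*
$$\langle\omega_k,\omega_j\rangle\le\cos\varphi\,\langle\omega_{k+1},\omega_j\rangle\quad(k<j),\qquad J\varphi\ge2^{m/2-1},\qquad J\varphi^2\le\frac1{40}.$$

*Proof.* For $0\le\ell\le m$, put $\lambda_\ell:=32^\ell$ and $w_\ell:=512^{-\ell}$, so that $w_\ell\lambda_\ell^2=2^\ell$. Let $W:=\sum_\ell w_\ell\in[1,2]$ and $h:=1/J$. Define
$$\omega_k:=W^{-1/2}\big(\sqrt{w_\ell}\,e^{i\lambda_\ell kh}\big)_{\ell=0}^m\in\mathbb C^{m+1},\qquad G(t):=\sum_{\ell=0}^mw_\ell(1-\cos\lambda_\ell t).$$
The real inner products are $\langle\omega_k,\omega_j\rangle=1-G((j-k)h)/W$. In particular, $1-\cos\varphi=G(h)/W$.

We first show that $G'(t)\ge t/5$ on $(0,1]$. We have
$$\frac{G'(t)}t=\sum_{\ell=0}^m2^\ell\,\frac{\sin\lambda_\ell t}{\lambda_\ell t}.$$
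Let $\nu$ be the largest index with $\lambda_\nu t\le1$. The terms with $\ell<\nu$ are positive, and term $\nu$ is at least $\frac56 2^\nu$. Since $(\sin x)/x\ge-1/4$, term $\nu+1$, if present, is at least $-\frac12 2^\nu$. For $r\ge1$, term $\nu+1+r$ is at least $-2^{\nu+1+r}32^{-r}$. The sum is therefore at least
$$2^\nu\Big(\frac56-\frac12-\frac2{15}\Big)\ge\frac15.$$

Next we claim that
$$G(t+h)\ge G(t)+G(h)\qquad(0\le t\le1-h).\tag{14}$$
If $\lambda_mt\le1$, then $\lambda_m(t+h)<\pi$, and (14) follows term by term from
$$\cos x+\cos y-\cos(x+y)-1=4\sin\frac x2\,\sin\frac y2\,\cos\frac{x+y}2.$$
If $\lambda_mt>1$, then $G(t+h)-G(t)\ge h/(5\lambda_m)=2^mh^2$, while $G(h)\le\frac12h^2\sum_\ell2^\ell\le2^mh^2$. This proves (14).

Taking $t=(j-k-1)h$ in (14) gives
$$\langle\omega_k,\omega_j\rangle\le\langle\omega_{k+1},\omega_j\rangle-(1-\cos\varphi)\le\cos\varphi\,\langle\omega_{k+1},\omega_j\rangle.$$

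Finally, we use $x^2/4\le1-\cos x\le x^2/2$ on $[0,1]$. The term $\ell=m$ and the bound on $G(h)$ give $2^mh^2/8\le1-\cos\varphi\le2^mh^2$. Thus $\varphi<1$ and $2^mh^2/4\le\varphi^2\le4\cdot2^mh^2$, which implies the last two inequalities. ∎

We now choose radii that turn this spherical path into a bounded chain. The length of the chain is about the logarithm of the length of the path.

**Proposition 11.** *For every integer $m\ge18$, there is a chain in $\mathbb H^{2m+2}$ of diameter less than $1$ and length at least $m/4$, all of whose steps are at least $1/(5\cdot64^m)$.*

*Proof.* Take $J$, $\omega_k$ and $\varphi$ from Lemma 10, and note that $\varphi<1/100$. Define the unit vector $\xi_k\perp\omega_{k+1}$ by
$$\omega_k=\cos\varphi\,\omega_{k+1}-\sin\varphi\,\xi_k.$$
Lemma 10 says that $\langle\xi_k,\omega_j\rangle\ge0$ for $j>k$.

In the hyperboloid model, we construct points $p_k=(\cosh r_k,\sinh r_k\,\omega_k)$ backward. Write $s_k:=\sinh r_k$, start from $s_J:=1/(J\varphi)$, and continue as long as $s_{k+1}<1/2$. The Busemann function
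$$B_k(\cosh r,\sinh r\,\omega):=\ln\frac{\cosh r-\sinh r\,\langle\omega,\xi_k\rangle}{\cosh r_{k+1}}$$
vanishes at $p_{k+1}$. It equals $t$ along the unit speed geodesic
$$\gamma(t)=e^tp_{k+1}-\frac{\sinh t}{\cosh r_{k+1}}\,(1,\xi_k).$$
The spatial part of $\gamma(b_k)$ equals $s_k\omega_k$ when
$$e^{-2b_k}=1-\tan\varphi\,\sinh2r_{k+1},\qquad s_k=\frac{e^{b_k}s_{k+1}}{\cos\varphi}.\tag{15}$$
Here $\tan\varphi\sinh2r_{k+1}<0.012$. So (15) defines $b_k>0$ and $p_k:=\gamma(b_k)$, with $s_{k+1}<s_k<0.51<\sinh\frac12$.

The constructed points lie in an open ball of radius $1/2$. They form a chain, because for $j>k+1$,
$$e^{B_k(p_j)}\le\frac{\cosh r_j}{\cosh r_{k+1}}<1.$$

By (15), $e^{-2b_k}\le1-2\varphi s_{k+1}$, and hence $e^{-b_k}\le1-\varphi s_{k+1}$. Consequently,
$$b_k\ge\varphi s_{k+1}\ge\frac1J,\qquad\frac1{s_k}\le\frac1{s_{k+1}}-\varphi.$$
If the construction reached $k=0$, we would have $1/s_0\le0$. It therefore stops at some $k_0\ge1$ with $s_{k_0}\ge1/2$. Using (15) once more, we obtain
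$$\sum_{k=k_0}^{J-1}b_k=\ln\frac{s_{k_0}}{s_J}+(J-k_0)\ln\cos\varphi\ge\ln\frac{J\varphi}2-J\varphi^2\ge\Big(\frac m2-2\Big)\ln2-\frac1{40}\ge\frac m4.$$
Thus $p_{k_0},\dots,p_J$ is the required chain. ∎

### 5.2 The length of exact runs

We next show that the length in Proposition 11 has the optimal order. Close to a solution we use the following Euclidean estimate.

**Lemma 12.** *Let $y_0,\dots,y_N\in\mathbb R^n$ satisfy $|y_k|\le\rho$ for all $k$, and $|y_{k+1}-y_j|\le|y_k-y_j|$ for $k<j$. Then $\sum_k|y_{k+1}-y_k|\le8^{n+1}\rho$.*

*Proof.* Let $\mathbb B$ be the closed unit ball, and put $h_k(g):=\max_{j\ge k}\langle g,y_j\rangle$. Fix $k$ with $s:=|y_{k+1}-y_k|>0$. For $k<i\le j$, expanding $|y_i-y_j|^2\le|y_k-y_j|^2$ gives
$$\langle y_i-y_k,\ y_j-y_k\rangle\ge\tfrac12|y_i-y_k|^2.\tag{16}$$
Hence the convex cone $C$ generated by the vectors $y_j-y_k$, $j>k$, satisfies $-C\subset C^\circ$, where $C^\circ$ is its polar cone.

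Put $Q:=C^\circ\cap\mathbb B$. Every vector is an orthogonal sum of a vector in $C^\circ$ and a vector in $C$, so $\mathbb B\subset Q-Q$. The Rogers–Shephard inequality [17] states that $\operatorname{vol}(Q-Q)\le\binom{2n}n\operatorname{vol}Q$ for compact convex $Q$. It follows that $\operatorname{vol}Q\ge4^{-n}\operatorname{vol}\mathbb B$.

For $g\in Q-(y_{k+1}-y_k)/s\subset2\mathbb B$, inequality (16) gives $\langle g,y_j-y_k\rangle\le-s/2$ for all $j>k$. Thus $h_k-h_{k+1}\ge s/2$ on this set, while $h_k\ge h_{k+1}$ everywhere. Integrating over $2\mathbb B$ and summing over $k$, we get
$$\frac{4^{-n}}2\operatorname{vol}\mathbb B\,\sum_k|y_{k+1}-y_k|\le\int_{2\mathbb B}(h_0-h_N)\le4\rho\,2^n\operatorname{vol}\mathbb B.\qquad∎$$

The contraction in (8) converts this exponential bound into a linear one.

**Proposition 13.** *Every exact run in $\mathbb H^n$ with $d(p_0,S^*)\le R$ satisfies $\sum_kb_k\le R+5n+10$.*

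*Proof.* Let the run have $N$ iterations, and place the solution nearest to $p_0$ at the origin of the Poincaré ball. Use the notation $u_k$ of Proposition 4, and put $\varepsilon:=64^{-n}$. Let $\ell$ be the first index with $u_\ell\le\varepsilon$, or $\ell:=N$ if there is none.

Suppose that $\ell\ge1$. Since $u(b)\ge e^{b-1}$ for $b\ge1$, we have
$$u_{\ell-1}\ge\max\{\varepsilon,u(b_{\ell-1})\}\ge\varepsilon e^{b_{\ell-1}-1}.$$
By (8), $e^R\ge u_0\ge e^{b_0+\dots+b_{\ell-2}}u_{\ell-1}$. Therefore
$$\sum_{k<\ell}b_k\le R+1+n\ln64\le R+1+5n,$$
which also holds for $\ell=0$.

It remains to bound the later steps when $\ell<N$. The values $f(p_k)$ decrease along an exact run, so $B_k(p_j)\le0$ for $j>k$. Lemma 2 and (5) give
$$\frac{|p_k-p_j|^2}{1-|p_k|^2}\ge e^{b_k}\,\frac{|p_{k+1}-p_j|^2}{1-|p_{k+1}|^2}.$$
The function $-\ln(1-|y|^2)=2\ln\cosh(d(y,0)/2)$ is $1$-Lipschitz for $d$. Hence $e^{b_k}(1-|p_k|^2)\ge1-|p_{k+1}|^2$, and so $|p_{k+1}-p_j|\le|p_k-p_j|$.

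For $k\ge\ell$, (5) and (8) give $|p_k|\le\sqrt\varepsilon/2=8^{-n}/2$. By Lemma 12, the polygon $p_\ell,\dots,p_N$ has Euclidean length at most $4$. The conformal factor $2/(1-|y|^2)$ is less than $9/4$ along it, so $\sum_{k\ge\ell}b_k\le9$. ∎

Combining the two propositions gives our second main result.

**Theorem 14.** *Let $n\ge2$, $N\ge1$ and $R\ge1$. For every $\sigma\in[0,1)$,*
$$E_\sigma(\mathbb H^n,N,R)\ge\frac{R+\min\{n,\ln N\}}{101\,N}.$$
*If $\sigma=0$ or $n\ge\ln N$, then*
$$E_\sigma(\mathbb H^n,N,R)\le\frac{11\,(R+\min\{n,\ln N\})}{\sqrt{1-\sigma^2}\,N}.$$
*Moreover, the supremum of the lengths of exact runs in $\mathbb H^n$ with $d(p_0,S^*)\le R$ lies between $(R+n)/101$ and $R+5n+10$.*

*Proof.* If $n\ge\ln N$, the upper bound follows from (10). If $n<\ln N$ and $\sigma=0$, it follows from Proposition 13, since $d(p_k,q_k)=b_k$.

For the lower bound it suffices to treat $E:=E_0(\mathbb H^n,N,R)$. Equally spaced points on a segment of length $R$ form a chain, so $NE\ge R$. Put
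$$m:=\min\{\lfloor n/2\rfloor-1,\ \lfloor\log_{128}N\rfloor\}.$$
We claim that $NE\ge m/18$. This is clear if $m<18$.

Otherwise, take the chain of Proposition 11 inside $\mathbb H^n$, and put $b:=m/(8N)$. Since $N\ge128^m$, we have $b\le1/(5\cdot64^m)\le b_k$. Divide step $k$ into $\lfloor b_k/b\rfloor\ge b_k/(2b)$ equal parts. The new chain has at least $m/(8b)=N$ steps, each at least $b$, and its endpoints are within distance $1\le R$. Hence $NE\ge m/8$, which proves the claim.

Since $\min\{n,\ln N\}\le5m+10$, we conclude that
$$R+\min\{n,\ln N\}\le11R+5m\le101\,NE.$$
Taking $N\ge e^n$ gives the lower bound on the lengths, and Proposition 13 gives the upper bound. ∎

## 6 Conclusions

The order $1/\sqrt N$ of the residual bound in [8] is optimal on the class of all Hadamard manifolds. Under curvature at most $-1$, the optimal dimension-free order is $\ln N/N$, and the relative error costs the asymptotic factor $(1-\sigma^2)^{-1/2}$. Corollary 8 and Example 1 show that this improvement needs both negative curvature and Busemann subgradients.

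Two questions remain open here. For $\sigma>0$ and $n<\ln N$, we do not know whether the lower bound of Theorem 14 is sharp, since the proof of Proposition 13 uses that all later iterates remain in each earlier horoball. It would also be of interest to decide whether that length bound extends from $\mathbb H^n$ to every $n$-dimensional Hadamard manifold of curvature at most $-1$.
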